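# SPARSE APPROXIMATION OVER QUASI-INCOHERENT DICTIONARIES BY COEFFICIENT TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short, self-contained proof of the error bound that Tropp, Gilbert, Muthukrishnan and Strauss obtained for two-phase greedy pursuit. The algorithm, the hypothesis and the constant are unchanged. The main step moves the coefficients of the optimal correction onto the atoms that the algorithm has selected. It replaces the approximate Parseval theorem and removes the need to import a recovery theorem for Orthogonal Matching Pursuit. No matrix is inverted and no eigenvalue is computed.

## 1. INTRODUCTION

Sparse approximation asks how well a signal can be described by a few members of a large family of waveforms. Here a *dictionary* $\mathscr D$ is a finite family of unit vectors $\varphi_\lambda$, called *atoms*, which spans $\mathbb R^d$. Given a signal $x$ and an integer $1\le m<|\mathscr D|$, let

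$$a_{\rm opt}=\sum_{\Lambda_{\rm opt}} b_\lambda\varphi_\lambda,\qquad |\Lambda_{\rm opt}|=m,$$

be a combination of $m$ atoms that lies closest to $x$. Zero coefficients are allowed.

Computing $a_{\rm opt}$ is NP-hard in general [1]. Gilbert, Muthukrishnan and Strauss [2] showed that a two-phase greedy method comes close to the optimal error when the *coherence* $\mu=\max_{\lambda\ne\omega}|\langle\varphi_\lambda,\varphi_\omega\rangle|$ is small. With Tropp, they improved the method and extended it to dictionaries whose inner products are small only on average [3]. That theorem is the subject of this note.

The proof in [3] has two main ingredients. The first is an error bound for Orthogonal Matching Pursuit (OMP), quoted from Tropp [4]. It rests on a recovery condition involving a pseudoinverse, a Neumann series estimate, and a bound on singular values. The second is an approximate Parseval theorem, obtained from the inverse square root of a Gram matrix and Geršgorin's theorem. It is applied three times to compare two orthogonal projections.

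Later work bears on each phase. Donoho, Elad and Temlyakov [5] analyze an OMP step by testing the residual against the atom with the largest remaining coefficient; see [6, Theorem 1.2] for a recent cumulative form. Das and Kempe [7, Theorem 3.9] analyze the selection rule of the second phase, again through the spectrum of an inverse Gram matrix. Livshitz [8] obtains the factor 3 for OMP when $m\le 1/(20\mu)$, but his approximation uses $2m$ atoms, so it does not yield the theorem of [3].

The proof below does not compare projections. It writes down one explicit competitor in the span of the selected atoms (Lemma 3). The excess error of this competitor is bounded in terms of coefficients, which is exactly what the argument of [5] controls. The two estimates give the theorem at once for the implementable form of the algorithm, with no intermediate error bound for OMP. A few more lines cover the form that uses an oracle.

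Inequality (2) below is standard, and (5) is the argument of [5]; both are proved here. Trading missed indices for selected ones is familiar from the theory of greedy bases [9, 10]. The contribution of this note is to use such a trade, with the coefficient magnitudes held fixed, in place of the spectral analysis.

## 2. ALGORITHM AND ANALYSIS

### 2.1. Overall results

Let $a_m$ be the output of two-phase greedy pursuit, which is defined in Section 2.3. In terms of coherence, the guarantee reads as follows.

**Theorem 1** [3] *If $\mu m<\frac12$, then every signal $x$ satisfies*

$$\|x-a_m\|_2\le\sqrt{1+\frac{2\mu m^2}{(1-2\mu m)^2}}\;\|x-a_{\rm opt}\|_2 .$$

The general statement uses the *Babel function* of [4], whose value at $m$ is abbreviated to $\nu$ throughout:

$$\nu=\mu_1(m)=\max_{|\Lambda|=m}\ \max_{\omega\notin\Lambda}\ \sum_{\lambda\in\Lambda}|\langle\varphi_\lambda,\varphi_\omega\rangle| . \tag{1}$$

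Sums of this kind with fewer than $m$ terms are also at most $\nu$.

**Theorem 2** [3] *If $\mu_1(m)<\frac12$, then every signal $x$ satisfies*

$$\|x-a_m\|_2\le\sqrt{1+\frac{2m\,\mu_1(m)}{(1-2\mu_1(m))^2}}\;\|x-a_{\rm opt}\|_2 .$$

Theorem 2 implies Theorem 1, because $\nu\le\mu m$ and $s/(1-2s)^2$ increases on $[0,\frac12)$.

### 2.2. A transfer lemma

Consider a combination of any $m$ distinct atoms. Expanding its squared norm and using $|c_\lambda c_\omega|\le\frac12(c_\lambda^2+c_\omega^2)$ on the cross terms gives

$$\left|\,\Big\|\sum_\lambda c_\lambda\varphi_\lambda\Big\|_2^2-\|c\|_2^2\,\right|\le\sum_\lambda c_\lambda^2\sum_{\omega\ne\lambda}|\langle\varphi_\lambda,\varphi_\omega\rangle|\le\nu\|c\|_2^2 . \tag{2}$$

So the norm changes little if the coefficients change sign or move to other atoms.

**Lemma 3 (Coefficient Transfer)** *Let $\Lambda$ and $\Gamma$ each list $m$ atoms, and let $r$ be a vector such that*

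$$|\langle r,\varphi_\gamma\rangle|\ge|\langle r,\varphi_\lambda\rangle|\qquad\text{for all }\gamma\in\Gamma\setminus\Lambda,\ \lambda\in\Lambda\setminus\Gamma .$$

*For each $v=\sum_\Lambda c_\lambda\varphi_\lambda$, some combination $w$ of the atoms in $\Gamma$ satisfies*

$$\|r-w\|_2^2\le\|r-v\|_2^2+2\nu\|c\|_2^2 .$$

*Proof.* Take any bijection $\pi:\Lambda\to\Gamma$ that fixes each element of $\Lambda\cap\Gamma$, and put

$$w=\sum_\Lambda\pm|c_\lambda|\,\varphi_{\pi(\lambda)},$$

with signs chosen so that every term has a nonnegative inner product with $r$. Term by term, $\langle r,w\rangle\ge\langle r,v\rangle$. Hence

$$\|r-w\|_2^2-\|r-v\|_2^2\le\|w\|_2^2-\|v\|_2^2 .$$

By (2), both squared norms on the right lie within $\nu\|c\|_2^2$ of $\|c\|_2^2$. □

### 2.3. Analysis of the two phases

The first phase of the algorithm is OMP. It starts from $\Lambda_0=\emptyset$, $p_0=0$ and $r_0=x$. It forms $\Lambda_{k+1}$ by adding to $\Lambda_k$ an unused atom that maximizes $|\langle r_k,\varphi_\lambda\rangle|$. Then $p_{k+1}$ is the best approximation to $x$ over $\Lambda_{k+1}$, and $r_{k+1}=x-p_{k+1}$. Since $r_k$ is orthogonal to the atoms already used, the new atom is a maximizer over the whole dictionary.

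After $K$ steps, the second phase adds the $m-K$ unused atoms with the largest values of $|\langle r_K,\varphi_\lambda\rangle|$. Let $\Gamma_K$ list all $m$ selected atoms, and let $a^{(K)}$ be the best approximation to $x$ over $\Gamma_K$. Ties in either phase may be broken arbitrarily.

The output is $a_m=a^{(K)}$, where $K$ is chosen by either of the following rules from [3].

- *Exhaustive rule.* Try $K=0,\dots,m$ along one run of OMP, and keep the best result.
- *Oracle rule.* Given the optimal error $\varepsilon=\|x-a_{\rm opt}\|_2$, take the first $K$ for which

$$\|r_K\|_2^2\le\varepsilon^2+m(1-\nu)t^2,\qquad\text{where } t=\frac{\varepsilon}{1-2\nu}. \tag{3}$$

In this notation, Theorem 2 asserts that $\|x-a_m\|_2^2\le\varepsilon^2+2\nu mt^2$.

*Proof of Theorem 2.* By optimality, $e=x-a_{\rm opt}$ is orthogonal to the atoms in $\Lambda_{\rm opt}$. Let $L$ be the largest $k\le m$ with $\Lambda_k\subseteq\Lambda_{\rm opt}$. For $K\le L$ we can write

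$$r_K=e+v_K,\qquad v_K=a_{\rm opt}-p_K=\sum_{\Lambda_{\rm opt}}c^{(K)}_\lambda\varphi_\lambda .$$

For such $K$, each atom of $\Gamma_K\setminus\Lambda_{\rm opt}$ was selected in the second phase, in preference to every atom of $\Lambda_{\rm opt}\setminus\Gamma_K$. So Lemma 3 applies to $r_K$ and $v_K$. It yields a vector $w$ such that $p_K+w$ is a combination of the atoms in $\Gamma_K$, and

$$\|x-a^{(K)}\|_2^2\le\|r_K-w\|_2^2\le\varepsilon^2+2\nu\|c^{(K)}\|_2^2 . \tag{4}$$

Next we show that $\|c^{(L)}\|_\infty\le t$. If $L=m$, then $p_L=a_{\rm opt}$ and $c^{(L)}=0$. Otherwise, put $\rho=\max_\lambda|\langle r_L,\varphi_\lambda\rangle|$. Then (1) gives

$$(1-\nu)\|c^{(L)}\|_\infty\le\rho\le\varepsilon+\nu\|c^{(L)}\|_\infty . \tag{5}$$

For the left inequality, take the inner product of $e+v_L$ with the optimal atom whose coefficient in $v_L$ is largest in magnitude. For the right one, use the atom that OMP selects next, which attains $\rho$ and lies outside $\Lambda_{\rm opt}$. Rearranging (5) gives $\|c^{(L)}\|_\infty\le t$. Thus $\|c^{(L)}\|_2^2\le mt^2$, and (4) with $K=L$ proves the theorem for the exhaustive rule.

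Now consider the oracle rule. For $K\le L$ we have $e\perp v_K$, so (3) says that $\|v_K\|_2^2\le m(1-\nu)t^2$. This holds at $K=L$. Indeed, $v_L=0$ if $L=m$, and otherwise (5) gives

$$\|v_L\|_2^2=\langle r_L,v_L\rangle\le mt\rho\le mt(\varepsilon+\nu t)=m(1-\nu)t^2 .$$

The rule therefore stops at some $K\le L$. At that step (2) gives $\|c^{(K)}\|_2^2\le\|v_K\|_2^2/(1-\nu)\le mt^2$, and (4) again finishes the proof. □

The last step applies to every $K\le L$ that satisfies (3), so it covers every switching time allowed by the analysis in [3]. For complex signals, use unimodular scalars in place of signs, write $|c_\lambda|^2$ for $c_\lambda^2$, and compare real parts in Lemma 3.

The argument also gives slightly more than was claimed. The sums behind (2) and the left side of (5) have only $m-1$ terms, so $\mu_1(m-1)$ may replace $\nu$ there, with $\mu_1(0)=0$. Under the weaker hypothesis $\mu_1(m)+\mu_1(m-1)<1$, which is the exact recovery condition of [4] for the Babel function, the exhaustive rule therefore satisfies

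$$\|x-a_m\|_2^2\le\left[1+\frac{2m\,\mu_1(m-1)}{\big(1-\mu_1(m)-\mu_1(m-1)\big)^2}\right]\varepsilon^2 .$$

### 2.4. Implementation

This section is not needed for Theorem 2. The authors of [3] propose selecting atoms with an approximate nearest-neighbor data structure, and they defer its analysis. The proof above extends directly to inexact selection.

**Proposition 4** *Suppose that each selection, in either phase, returns an unused atom whose absolute inner product with the residual $r$ is within $\eta\|r\|_2$ of the largest among unused atoms. Assume that $2\nu+\eta\sqrt{2m}<1$. Then the exhaustive rule satisfies*

$$\|x-a_m\|_2^2\le\Big[1+2m\tau\big((1-\nu)\tau-1\big)\Big]\varepsilon^2,\qquad \tau=\frac{1+\eta}{1-2\nu-\eta\sqrt{2m}} .$$

*Proof.* If $L=m$, the output is optimal. Otherwise write $r,v,c$ for $r_L,v_L,c^{(L)}$. Inequality (2) and the argument for (5) give

$$\|r\|_2\le\varepsilon+\sqrt{2m}\,\|c\|_\infty,\qquad(1-2\nu)\|c\|_\infty\le\varepsilon+\eta\|r\|_2 .$$

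Hence $\|c\|_\infty\le\tau\varepsilon$ and

$$\eta\|r\|_2\le\eta\big(1+\tau\sqrt{2m}\big)\varepsilon=\big((1-2\nu)\tau-1\big)\varepsilon .$$

The termwise comparison in Lemma 3 now gives $\langle r,w\rangle\ge\langle r,v\rangle-m\|c\|_\infty\,\eta\|r\|_2$. Consequently

$$\|x-a^{(L)}\|_2^2-\varepsilon^2\le2\nu m\tau^2\varepsilon^2+2m\tau\big((1-2\nu)\tau-1\big)\varepsilon^2,$$

which is the stated bound. □

At $\eta=0$ this is exactly the bound of Theorem 2.

## 3. REFERENCES

[1] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive greedy approximations," *Constr. Approx.*, vol. 13, pp. 57–98, 1997.

[2] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss, "Approximation of functions over redundant dictionaries using coherence," in *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, 2003, pp. 243–252.

[3] J. A. Tropp, A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss, "Improved sparse approximation over quasi-incoherent dictionaries," in *Proc. IEEE Int. Conf. Image Processing*, 2003.

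[4] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[5] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inform. Theory*, vol. 52, no. 1, pp. 6–18, 2006.

[6] M. Makurin, Yu. Malykhin, K. Ryutin, and V. Temlyakov, "Some theoretical and practical results on noisy signals recovery," arXiv:2609.11765, 2026.

[7] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. Int. Conf. Machine Learning*, 2011. Theorem numbering follows arXiv:1102.3975.

[8] E. Livshitz, "On the optimality of Orthogonal Greedy Algorithm for M-coherent dictionaries," arXiv:1003.5349, 2010.

[9] S. V. Konyagin and V. N. Temlyakov, "A remark on greedy approximation in Banach spaces," *East J. Approx.*, vol. 5, pp. 365–379, 1999.

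[10] F. Albiac and P. Wojtaszczyk, "Characterization of 1-greedy bases," *J. Approx. Theory*, vol. 138, pp. 65–86, 2006.
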